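# FUEL COMPLEXITY OF ILL-CONDITIONED OPTIMAL CONSENSUS FOR EULER–LAGRANGIAN AGENTS

Claude

*Autonomous unpublished manuscript*

A network of $n$ Euler–Lagrangian (EL) agents with $m$ degrees of freedom has to meet at the minimizer of a sum of strongly convex costs with condition number $\kappa\ge3$. Each agent senses its cost only at its own position. We ask how much fuel, that is, integrated gravity-compensated torque, an agent needs to halve a distance $D$ to the optimum in time $T$. For deterministic protocols, $\kappa\ge n^2m^3$, and either constant inertia or small $D$, the worst-case answer is
$$\sqrt m\,\min\{\ln\kappa,\ m\}\,\frac DT ,$$
up to the inertia bounds and a power of $\ln(3m)$. The lower bound allows unlimited communication. The upper bound is attained by an event-triggered protocol with exact models and delay-free links, whose number of communication rounds is polynomial in $n$, $m$ and $\ln\kappa$. When repeated, the protocol converges exponentially without Zeno behavior. For bounded torque we obtain a time bound that is independent of $\kappa$, with the optimal exponent $3/4$ in $m$.

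*Keywords:* optimal consensus, Euler–Lagrangian system, event-triggered control, fuel complexity, cutting planes

*Classification:* 93A14, 70Q05, 90C25, 90C60

## 1. INTRODUCTION

In optimal consensus, a group of agents must agree on the minimizer of the sum of their private costs. Single-integrator agents with discrete-time communication were studied in [7], and EL agents in [19]. Wang, Deng, Ma and Du [17] gave an event-triggered controller that steers EL agents with known models exponentially to the exact optimum. They were motivated by tasks such as source search, carried out by machines with limited energy.

These results establish convergence, but they do not say how much actuation the task requires. The question is not trivial, because a mechanical agent must travel to a point to learn the gradient there, and must pay for every change of velocity. For the controller of [17], the worst-case product of fuel and time grows at least like $\sqrt\kappa$, whatever the gain (Section 4).

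Complexity theory has mostly measured other resources. It counts oracle calls [4, 15, 16, 18], or bounds the rates of time-normalized flows [14]. Path length has been studied for gradient methods [6] and for chasing nested convex bodies [1, 3], where movement $O(\sqrt{m\ln m})$ is achievable and nearly optimal [3]. Such movement bounds have recently led to new oracle bounds [12, 13]. They are the results closest to ours, but a short path may still need much fuel.

This paper determines the fuel requirement when the conditioning is large compared with the number of degrees of freedom. There are three contributions.

1. We design an event-triggered protocol whose fuel is of order $\sqrt m\min\{\ln\kappa,m\}D/T$, up to a mechanical factor and a power of $\ln(3m)$. For a given robot and given $D$ and $T$, the fuel is therefore bounded independently of the costs. As in [17], models are exact and links have no delay.
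2. We prove a lower bound of the same order for all deterministic protocols, even centralized ones. It requires $\kappa\ge n^2m^3$, and constant inertia or small $D$. Thus both the logarithmic growth and its saturation at $\kappa=e^m$ belong to the problem itself.
3. Under a torque bound, we reach any prescribed accuracy in a time that depends neither on that accuracy nor on $\kappa$. The time grows like $(m\ln 3m)^{3/4}$. The exponent is optimal when $\kappa\ge e^m$ and the conditions in item 2 hold.

Section 2 contains the preliminaries and the problem. Section 3 presents the controller and proves the theorems. Section 4 works out an example, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $t_+=\max\{t,0\}$. We write $X\lesssim Y$ or $Y\gtrsim X$ if $X$ is at most an absolute constant times $Y$. The *root length* of a polygon $z_0,\dots,z_k$ is $\sum_j\|z_j-z_{j-1}\|^{1/2}$. Deleting vertices does not increase it, and its square bounds the ordinary length.

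## 2. PRELIMINARIES AND FORMULATION

### 2.1. Convex analysis

Let $f$ be $\omega$-strongly convex with $\theta$-Lipschitz gradient and minimizer $p^*$. Then [16]
$$\tfrac\omega2\|x-p^*\|^2\le f(x)-f(p^*)\le\min\{\nabla f(x)^T(x-p^*),\ \tfrac\theta2\|x-p^*\|^2\},\tag{1}$$
$$\omega\|x-p^*\|\le\|\nabla f(x)\|,\qquad\|\nabla f(x)\|^2\le\theta\,\nabla f(x)^T(x-p^*).\tag{2}$$

We also use two geometric facts.

**(F1)** (Grünbaum's inequality, see [10].) For a log-concave probability density, a half-space whose boundary contains the mean has probability in $[1/e,1-1/e]$. Note that $1-1/e<e^{-1/3}$.

**(F2)** (Brascamp–Lieb [2].) If a Gaussian law with covariance $\tau^2I_m$ is conditioned on a convex set of positive measure, its variance in every direction is at most $\tau^2$.

### 2.2. Graph theory

The agents communicate without delay over a connected undirected graph, in which a rooted spanning tree is fixed. Any agent can start a *round*. An alarm spreads along the tree, partial sums of the current gradients pass to the root, and their average is sent back. In a round, each agent makes at most three broadcasts of at most $m$ numbers.

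### 2.3. Problem formulation

Agent $i\in\{1,\dots,n\}$ has a cost $f_i:\mathbb R^m\to\mathbb R$ and knows its dynamics
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=u_i.\tag{3}$$
Let $p^*$ minimize $f=\frac1n\sum_if_i$.

**Assumption 2.1.** (a) The matrix $\dot M_i-2C_i$ is skew symmetric, $k_1I_m\le M_i\le k_2I_m$ with $k_1>0$, and $\|C_i(q,v)v\|\le k_c\|v\|^2$. (b) Each $f_i$ is $\omega$-strongly convex with $\theta$-Lipschitz gradient. The bounds $\omega,\theta$ are known, and $\kappa=\theta/\omega\ge3$.

For constant inertia we take $k_c=0$. The *net torque* and the *fuel* of agent $i$ are
$$w_i=u_i-G_i(q_i),\qquad J_i=\int_0^T\|w_i\|\,dt .$$
Since $\frac d{dt}(\dot q_i^TM_i\dot q_i)=2\dot q_i^Tw_i$, an agent that starts at rest satisfies
$$\|\dot q_i(t)\|\le J_i/k_1,\qquad 0\le t\le T.\tag{4}$$

**Definition 2.2.** For given initial positions and zero initial velocities, a *protocol* assigns to every family of costs satisfying Assumption 2.1(b) motions of (3) on $[0,T]$ with integrable torques. It must be nonanticipating: if a second family agrees with the first, for each $i$, on a neighborhood of $q_i([0,t])$, then both produce the same motions on $[0,t]$.

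Protocols are thus deterministic. They may sense values and derivatives continuously, and their memory, computation and communication are unrestricted.

**Definition 2.3.** Let $D,T>0$ be known. A protocol *solves the halving task* if $\max_i\|q_i(0)-p^*\|\le D$ implies $\max_i\|q_i(T)-p^*\|\le D/2$.

Throughout, we put
$$\Phi=\sqrt m\,\min\{\ln\kappa,m\},\qquad\Lambda=\ln(3m),\qquad H=80m\Lambda,\qquad N=\lceil3H\rceil .$$

## 3. MAIN RESULT

In our protocol the agents first gather at $y_0=q_1(0)$. They then follow a common reference $y(t)$, using the computed torque
$$u_i=M_i(q_i)\ddot y+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i).$$
Hence $q_i=y$ and
$$\|w_i\|\le k_2\|\ddot y\|+k_c\|\dot y\|^2.\tag{5}$$
A round gives $\nabla f(y)$ to all agents, so they can run identical copies of the rules below.

### 3.1. Cutting rule

A *cut* at a point $z$ is a unit vector $g$. It has *margin* $s$ if $g^T(z-p^*)\ge s$. Our first procedure turns cuts with a tiny margin $\varepsilon\le D/3$ into one cut whose margin does not depend on $\varepsilon$, and it hardly moves while doing so. Recursion to smaller scales is also used in [1].

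Set
$$h_1=40\Lambda,\qquad h_{j+1}=e^{h_j/8},\qquad s_j=\max\{\varepsilon,De^{-h_j}\},$$
and let $r$ be the first index with $s_r=\varepsilon$. The procedure $\mathrm{Sweep}_j(x)$ *issues* points, receives a cut at each, and returns a cut at $x$.

- $\mathrm{Sweep}_r(x)$ issues $x$ and returns the cut received.
- For $j<r$, $\mathrm{Sweep}_j(x)$ starts from $E=B(x,2s_j)$ and makes $N_j=\lceil3m\ln(2s_j/s_{j+1})\rceil$ steps. Step $k$ takes the centroid $x_k$ of $E$, obtains $g_k=\mathrm{Sweep}_{j+1}(x_k)$, and intersects $E$ with $\{p:g_k^T(x_k-p)\ge0\}$. Afterwards, put
$$\Pi=\{p:\ g_k^T(x_k-p)\ge s_{j+1}\text{ for all }k\}.$$
The procedure returns the unit vector pointing from the nearest point of $\Pi$ to $x$, or a fixed unit vector if $\Pi$ is empty.

**Lemma 3.1.** If all cuts received have margin $\varepsilon$, then $\mathrm{Sweep}_1(x)$ returns a cut with margin $s_1$. In every case it issues at most $R=3m\ln^4(D/\varepsilon)$ points, and the closed polygon from $x$ through these points has root length at most $\sqrt{D/H}$.

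*Proof.* By (F1), the final set $E$ has smaller volume than a ball of radius $s_{j+1}$. A point $p\in\Pi\cap B(x,s_j)$ would give $B(p,s_{j+1})\subset E$. Hence $\Pi$ misses $B(x,s_j)$, and the returned vector satisfies $g^T(x-p)\ge s_j$ on $\Pi$. If all $g_k$ have margin $s_{j+1}$, then $p^*\in\Pi$. The first claim follows by downward induction on $j$.

We have $h_{j+1}\ge2h_j$, $3m\le e^{h_j/40}$ and
$$N_j\le3m\min\{h_{j+1},\ln(D/\varepsilon)\}.$$
Therefore $N_j\le e^{0.15h_j}$ and $N_1\cdots N_j\le e^{0.3h_j}$. The number of issued points is $N_1\cdots N_{r-1}$. For $r\le2$ this is clearly at most $R$. For $r\ge3$ it is at most $h_{r-1}^{2.4}\cdot3m\ln(D/\varepsilon)\le R$, because $h_{r-1}<\ln(D/\varepsilon)$.

Let $Y_j$ be the supremum of the root lengths of the closed polygons of $\mathrm{Sweep}_j$. Then $Y_r=0$. Inserting the vertices $x$ and $x_k$ around each recursive call gives $Y_j\le N_j(2\sqrt{2s_j}+Y_{j+1})$. Consequently
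$$Y_1\le3\sqrt D\sum_je^{-0.2h_j}\le4(3m)^{-8}\sqrt D\le\sqrt{D/H}.\qquad\square$$

At the largest scale we use Gaussian-weighted centroids, as in [3]. Let $\gamma$ be the Gaussian law with mean $y_0$ and covariance $(2D^2/H)I_m$. For a convex set $Q$ of positive measure, let $\nu(Q)=-\ln\gamma(Q)$, and let $b(Q)$ be the mean of $\gamma$ conditioned on $Q$.

A *reduction* of $Q$ obtains $g=\mathrm{Sweep}_1(b(Q))$ and intersects $Q$ with $\{p:g^T(b(Q)-p)\ge0\}$. Put $B^*=B(p^*,De^{-h_1})$.

**Lemma 3.2.** Suppose $\|y_0-p^*\|\le D$.

(a) If $Q\supset B^*$, then $\nu(Q)\le H$.

(b) If $Q'\subset Q$, then $\|b(Q')-b(Q)\|\le2D\sqrt{(\nu(Q')-\nu(Q))/H}$.

(c) A reduction increases $\nu$ by an amount in $(1/3,1]$. If all cuts received have margin $\varepsilon$, it removes no point of $B^*$.

*Proof.* (a) Note that $H=2mh_1$. On $B^*$ the density of $\gamma$ is at least $(mh_1/(2\pi D^2))^{m/2}e^{-mh_1}$. Also, $B^*$ contains a cube of side $2De^{-h_1}/\sqrt m$. Hence $\gamma(B^*)\ge e^{-H}$.

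(b) For a unit vector $g$, put $\psi(t)=\ln\mathbb E[\exp(tg^T(x-b(Q)))\mid x\in Q]$. An exponential tilt only shifts a Gaussian, so (F2) gives $\psi''\le2D^2/H$. Since $\psi(0)=\psi'(0)=0$, we get $\psi(t)\le t^2D^2/H$. Jensen's inequality on $Q'$ now gives
$$t\,g^T(b(Q')-b(Q))\le\nu(Q')-\nu(Q)+t^2D^2/H .$$
Optimizing over $t$ and $g$ proves the claim.

(c) This follows from (F1) and Lemma 3.1. $\square$

In particular, $N$ successive reductions of a set containing $B^*$ must receive some cut without margin $\varepsilon$.

### 3.2. Controller

There are two modes. Stop-and-go is used when $\ln\kappa>m$ or the torque is bounded. Pursuit is used otherwise.

**Stop-and-go mode.** Fix an acceleration $A>0$ and an accuracy $\varrho\in(0,1/2]$, and put $\varepsilon=\varrho D/\kappa$. Perform successive reductions of $\mathbb R^m$. The team visits each issued point by a straight rest-to-rest move with acceleration of magnitude $A$, and holds a round there. If $\|\nabla f(y)\|\le\varrho\omega D$, it stops. Otherwise it supplies the cut $\nabla f(y)/\|\nabla f(y)\|$. Gathering uses the same kind of move.

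**Pursuit mode.** Gathering takes the first $T/2$ time units. After that the team heads toward the issued points without visiting them:
$$\dot y=\lambda(z-y),\qquad z=y=y_0\ \text{ initially}.\tag{6}$$
This coupling comes from accelerated and level methods [8, 9, 12].

Let $\ell=2^d$ be the least power of two exceeding $\log_2(6\kappa)$. Since $\ln\kappa\le m$, we have $\ell\le N$ and $d\lesssim\Lambda$. Put
$$\sigma_j=\frac{2^j\omega D^2}{24},\qquad\varepsilon=\frac D{192\kappa},\qquad P=(4d+13)\ell,\qquad\lambda=\frac{42P}T,$$
$$L=2NR(P+1)+1,\qquad\delta=\frac1{2688\,\kappa\lambda L}.$$

The controller keeps an integer *level* $j$. When a point is issued, $z$ moves to it linearly in time $\delta$. We call this a *burn*, and it is followed by a round. At a round at time $t_k$ the agents compute
$$\varphi_k=\nabla f(y(t_k))^T(z-y(t_k)).$$
If $\varphi_k\ge-\sigma_j$, they supply the normalized gradient, measured at $y(t_k)$, as the cut at $z$. A fixed unit vector is used if the gradient is zero. If $\varphi_k<-\sigma_j$, they *glide* with $z$ constant until the next round, which is triggered at
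$$t_{k+1}=\min\Big\{t_k+\frac{\ln2}\lambda,\ \inf\big\{t>t_k:\ e_i(t)\ge\tfrac12|\varphi_k|\text{ for some }i\big\}\Big\},\tag{7}$$
$$e_i(t)=\big(\nabla f_i(q_i(t))-\nabla f_i(q_i(t_k))\big)^T(z-y(t_k)).$$
Agent $i$ checks its own $e_i$ without communication, as in distributed threshold monitoring [5].

Such a cut is reliable when $f(y)-f(p^*)\ge2\sigma_j$, but $f(p^*)$ is unknown. Cuts are therefore treated as provisional until a later descent confirms them.

The *class* of level $j$ is the largest $v\le d$ such that $2^v$ divides $j$. Its *quota* is $\mu2^v$, where $\mu=\lceil N/\ell\rceil$. Thus $N\le\mu\ell\le2N$. These quotas resemble the restart schedule of [11].

The controller stores a set $Q$. It starts with $Q=\mathbb R^m$ and $j=0$, and runs a sequence of *trials*. A trial performs successive reductions on a copy of $Q$ until one of two things happens.

- *Success:* the total glide time of the trial reaches $20/\lambda$. The current sweep is abandoned. The set $Q$ is intersected with the final copies of all earlier trials of level at most $j+1$. The level becomes $j+1$.
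- *Failure:* the quota of reductions is completed first. If $j>0$, the level becomes $j-1$. If $j=0$, the team brakes uniformly in time $\delta$ and stops. This braking counts as a burn.

If the distance bound $D$ is false, the bounds proved below may fail. In that case the agents abandon these rules and continue with zero acceleration, so both modes define protocols.

### 3.3. Convergence and optimality

**Theorem 3.3.** Suppose that Assumption 2.1 holds.

(a) For all $D,T>0$, the above protocol solves the halving task with
$$\max_iJ_i\lesssim(k_2+k_cD)\,\Lambda^{7/2}\,\Phi\,\frac DT\tag{8}$$
and with $O(nm^2\Lambda^3\ln^5\kappa)$ rounds. If it is repeated with $D/2,D/4,\dots$ and the same $T$, then $q_i\to p^*$ and $\dot q_i\to0$ exponentially, (8) bounds the fuel on $[0,\infty)$, and there is no Zeno behavior.

(b) Let $\kappa\ge n^2m^3$ and $k_c\Phi D\le k_1$. For every protocol that solves the halving task, there is an instance with $\max_i\|q_i(0)-p^*\|\le D$ on which
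$$\max_iJ_i\gtrsim k_1\,\Phi\,\frac DT.\tag{9}$$

Under the conditions of (b) we have $k_cD\le k_2$. The two bounds then differ by a factor $O(\Lambda^{7/2}k_2/k_1)$.

**Theorem 3.4.** Suppose that Assumption 2.1 holds, that the agents start at rest within a known distance $D$ of $p^*$, and that $\|w_i\|\le U$ is required.

(a) For all $\kappa$ and all $\varrho\in(0,1/2]$, the stop-and-go mode brings every agent to rest within $\varrho D$ of $p^*$ in time
$$O\Big((m\Lambda)^{3/4}\sqrt{(k_2+k_cD)D/U}\Big),$$
using $O(m^2\Lambda\ln^4(\kappa/\varrho))$ rounds.

(b) If $\kappa\ge\max\{n^2m^3,e^m\}$ and $k_cm^{3/2}D\le k_1$, every protocol that solves the halving task has $T\gtrsim m^{3/4}\sqrt{k_1D/U}$.

*Proof of Theorem 3.4(a).* By (2), every cut supplied has margin $\varepsilon$, and the team stops only within $\varrho D$ of $p^*$. By Lemma 3.2 it stops within $N$ reductions, hence within $NR$ rounds.

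By Lemmas 3.1 and 3.2, the polygon of each agent, gathering included, has root length at most
$$\sqrt{2D}+N\Big(\big(2D/\sqrt H\big)^{1/2}+(D/H)^{1/2}\Big)\lesssim H^{3/4}\sqrt D .$$
Each move has length $l\le2D$, takes time $2\sqrt{l/A}$, and has squared speed at most $Al$. The total time is therefore $O(H^{3/4}\sqrt{D/A})$, and (5) gives $\|w_i\|\le(k_2+2k_cD)A$. Take $A=U/(k_2+2k_cD)$. $\square$

*Proof of Theorem 3.3(a).* If $\ln\kappa>m$, use stop-and-go with $\varrho=1/2$ and $A$ a sufficiently large absolute multiple of $H^{3/2}D/T^2$. The preceding proof gives the bound on the rounds and $J_i\le(k_2+2k_cD)AT$, which implies (8).

Now let $\ln\kappa\le m$, and write $V=f(y)-f(p^*)$. We consider at most the first $P+1$ trials. They contain at most $L$ burns, including a final braking. Step 3 will show that at most $P$ trials occur.

*Step 1: glides.* During a glide, $z-y(t)=e^{-\lambda(t-t_k)}(z-y(t_k))$. Monotonicity of $\nabla f_i$ and rule (7) give $0\le e_i\le|\varphi_k|/2$. Hence
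$$\dot V=\lambda e^{-\lambda(t-t_k)}\Big(\varphi_k+\frac1n\sum_ie_i(t)\Big)\le-\frac{\lambda\sigma_j}4.\tag{10}$$
Either alternative in (7) yields
$$|\varphi_{k+1}|\le\Big(1-\frac1{2n}\Big)|\varphi_k|.\tag{11}$$
In particular, every trial ends after finitely many rounds.

*Step 2: the stored set always contains $B^*$.* We use induction over the trials. As long as $Q\supset B^*$, every copy has $\nu\le H+2N\le9H$. By Lemmas 3.1 and 3.2, the issued points then lie in $B(y_0,7D)$, and so do $z$ and $y$. Thus
$$\|\nabla f(y)\|\le8\theta D,\qquad\|\dot y\|\le14\lambda D,\qquad|\dot V|\le112\lambda\theta D^2.\tag{12}$$
These bounds also hold during braking, since $y$ then stays on the segment toward the last $z$. By the choice of $\delta$, all burns together increase $V$ by at most $\sigma_0$.

Suppose that a cut is supplied at level $j$ at a time when $V\ge2\sigma_j$. By (1),
$$\nabla f(y)^T(z-p^*)\ge\varphi_k+V\ge\sigma_0 .$$
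So the cut has margin $\sigma_0/(8\theta D)=\varepsilon$.

By (10), the glides of a successful trial at level $j$ decrease $V$ by at least $5\sigma_j$. Since $V\ge0$, at all times up to the start of that trial we had
$$V\ge5\sigma_j-\sigma_0\ge2\sigma_{j+1}.\tag{13}$$
All cuts of earlier trials of level at most $j+1$ therefore had margin $\varepsilon$. The final copies of those trials contain $B^*$, which completes the induction.

Initially $V\le12\kappa\sigma_0$. So (13) also gives $2^{j+1}\le6\kappa$, and the level stays in $\{0,\dots,\ell-1\}$.

*Step 3: counting the trials.* The *weight* of a trial is the number of reductions it completes. Let $W_v$ be the total weight of the trials of class $v$. Let $S_v$ be the number of failures of class at least $v$, so that $S_{d+1}=0$.

Fix $v$, and list the trials of class $v$ in order as $\tau_1,\tau_2,\dots$. Call $\tau_k$ *absorbed* if its final copy is intersected into $Q$ before $\tau_{k+2}$ starts, or by the end of the trials considered if there is no $\tau_{k+2}$. Between the start of an absorbed $\tau_k$ and that moment, $\nu(Q)$ grows by at least one third of the weight of $\tau_k$. Now $\nu(Q)$ is nondecreasing and lies in $[0,H]$. Summing separately over odd and even $k$, we find that the absorbed trials have total weight at most $6H\le2N$.

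Call $k$ a *break* if $\tau_k$ is last in the list, or if $\tau_{k+1}$ has a lower level than $\tau_k$. Between two different levels of class $v$ lies a level of higher class, and the controller must fail there in order to descend. Hence there are at most $S_{v+1}+1$ breaks.

Let $\tau_k$ have level $j$. It is absorbed in each of the following cases.

- It is a failure and $k$ is not a break. Then the controller must succeed at level $j-1$ before $\tau_{k+1}$.
- Neither $k$ nor $k+1$ is a break. Then $\tau_{k+1}$ has a level $j'\ge j$. Either it succeeds, or it fails and a success at level $j'-1$ precedes $\tau_{k+2}$.

Trials of class $v$ have weight at most $\mu2^v$, with equality for failures. Therefore
$$\mu2^v(S_v-S_{v+1})\le2N+\mu2^v(S_{v+1}+1),\qquad W_v\le2N+\mu2^{v+1}(S_{v+1}+1).$$
With $X_v=\mu2^v(S_v+1)$, these inequalities read
$$X_v\le2N+X_{v+1},\qquad W_v\le2N+X_{v+1}.$$
Since $X_{d+1}=2\mu\ell\le4N$, both $X_v$ and $W_v$ are at most $(2d+6)N$.

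It follows that there are $S_0\le(2d+6)\ell$ failures and at most $S_0+\ell$ successes. So at most $P$ trials occur, and the controller stops. The number of reductions begun is at most $\sum_vW_v+P\lesssim d^2N$.

*Step 4: accuracy, time and rounds.* The last trial fails at level $0$, whose quota is at least $N$. By Lemma 3.2, one of its cuts lacks margin $\varepsilon$, so $V<2\sigma_0$ at that moment. Afterwards $V<3\sigma_0=\omega D^2/8$, and (1) gives $\|y-p^*\|\le D/2$.

Glides and burns last at most $(20P+1)/\lambda\le T/2$ in total. By (12), $|\varphi_k|\le2688\kappa\sigma_0$, so (11) allows only $O(n\ln\kappa)$ rounds per issued point. There are $O(d^2NR)$ issued points, which gives the stated number of rounds.

*Step 5: fuel.* Let $Z$ be the length of the path of $z$. We bound it by inserting as extra vertices the centers of all sweeps, and a return to $b(Q)$ after each trial.

Each sweep contributes at most $D/H$, and each reduction moves the center by at most $2D/\sqrt H$. The returns cost no more than these moves. By Lemma 3.2(b) and the Cauchy–Schwarz inequality, the updates of $Q$ move $b(Q)$ by at most $2D\sqrt P$ in total. Since $P\lesssim dN$, we obtain
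$$Z\lesssim d^2\sqrt H\,D .$$

Before braking, (6) gives $\ddot y=\lambda(\dot z-\dot y)$ with zero initial velocity. So $\dot y$ is the convolution of $\dot z$ with $\lambda e^{-\lambda t}$. Therefore $\int\|\dot y\|\le Z$ and $\int\|\ddot y\|\le2\lambda Z$. Braking adds at most $7D$ and $14\lambda D$ to these integrals. By (5) and (12), the fuel spent in pursuit is
$$\lesssim(k_2+k_cD)\,\lambda\,(Z+D)\lesssim(k_2+k_cD)\,d^3\ell\sqrt{m\Lambda}\,\frac DT .$$
Gathering costs $O((k_2+k_cD)D/T)$. As $d\lesssim\Lambda$ and $\ell\lesssim\ln\kappa$, this proves (8).

*Step 6: repetition.* In both modes the agents are at rest at time $T$. During the period, position errors and velocities are bounded by $D$ times a quantity independent of $D$. So they decay exponentially under repetition, and the fuel bounds sum geometrically. The number of rounds per period is uniformly bounded, which excludes Zeno behavior. $\square$

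The lower bound uses a resisting oracle [15] and a chain with flat zones, as in [18]. Two features adapt it to our problem. Each link amplifies the previous coordinate, which widens the flat zones at the expense of conditioning. In addition, the hidden directions are chosen orthogonal to velocities as well as positions.

*Proof of Theorems 3.3(b) and 3.4(b).* Let all agents start at $0$, and write $q=q_1$. We first find an instance with
$$T\int_0^T\|\ddot q\|\,dt\gtrsim\Phi D.\tag{14}$$
If $m\le20$, any instance with $\|p^*\|=D$ will do, because the agent must travel $D/2$ and $\Phi\le90$. So let $m\ge21$.

*Step 1: the costs.* Put
$$K=\lfloor m/4\rfloor,\qquad\chi=\min\{2K,\tfrac13\ln\kappa\}\ge3,\qquad\eta=\frac\chi{2K},\qquad a=1+\eta\le2,$$
$$\alpha=\frac D{\sqrt{2K}},\qquad\beta=\frac{2n\omega a^{2K}}{\eta^2},\qquad\xi_j=\frac{n\omega\alpha}{\beta\eta}\big(a^{2K+1-j}-1\big)\quad(1\le j\le2K+1).$$
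Then $0\le\xi_j\le\eta\alpha/2$ and $\xi_{2K+1}=0$. Set $c_1=-\alpha-\xi_1$, and $c_j=\eta\alpha-\xi_j\ge\eta\alpha/2$ for $j\ge2$.

For orthonormal vectors $v_1,\dots,v_{2K}$, to be chosen below, write $x_j=v_j^Tx$ and $x_0=0$. In *instance $k$*, where $k\le2K$, the agents $i\ge2$ have cost $\frac\omega2\|x\|^2$, and
$$f_1(x)=\frac\omega2\|x\|^2+\frac\beta2\sum_{j=1}^k(ax_{j-1}-x_j-c_j)_+^2.\tag{15}$$
This instance depends only on $v_1,\dots,v_k$.

We have $a^{2K}\le\kappa^{1/3}$ and $nm^2\le\kappa^{2/3}$. So the Lipschitz constant of $\nabla f_1$ is at most
$$\omega+9\beta\le\omega\Big(1+\frac{9nm^2\kappa^{1/3}}{2\chi^2}\Big)\le\omega\Big(1+\frac\kappa2\Big)\le\theta .$$
Hence all instances satisfy Assumption 2.1(b).

At the point $\alpha\sum_{j\le2K}v_j$, the $j$th bracket in (15) equals $\xi_j$, and $n\omega\alpha-\beta\xi_j+a\beta\xi_{j+1}=0$. So this point is the minimizer $p^*$ of instance $2K$. Its norm is $D$.

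*Step 2: the hidden directions.* Put $\rho=\eta\alpha/8$, $\Gamma=K^2\rho/T$ and $t_0=0$. For $k=1,\dots,K$, do the following.

- Choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to the recorded vectors $q(t_j),\dot q(t_j)$, $0\le j<k$.
- Run the protocol on instance $k$. Let $t_k$ be the largest $t\in[t_{k-1},T]$ such that
$$\frac{t-t_{k-1}}T+\frac1\Gamma\int_{t_{k-1}}^t\|\ddot q\|\le\frac2K,\tag{16}$$
and record $q(t_k)$ and $\dot q(t_k)$.

Finally choose $v_{K+1},\dots,v_{2K}$ orthogonal to the previous directions and to $q(t_j),\dot q(t_j)$, $j<K$. Every choice involves fewer than $4K\le m$ constraints, so it is possible.

We claim that, for each $k\le K$, all instances $k'\ge k$ produce the same motion on $[0,t_k]$, and that
$$|v_j^Tq(t)|\le\rho\qquad(0\le t\le t_k,\ j\ge k).\tag{17}$$
Consider instance $k$. On $[0,t_{k-1}]$, (17) holds by induction, or trivially if $k=1$. On $[t_{k-1},t_k]$, condition (16) and the arithmetic–geometric mean inequality give
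$$\|q(t)-q(t_{k-1})-(t-t_{k-1})\dot q(t_{k-1})\|\le(t-t_{k-1})\int_{t_{k-1}}^t\|\ddot q\|\le\frac{T\Gamma}{K^2}=\rho .$$
The vectors $v_j$ with $j\ge k$ are orthogonal to $q(t_{k-1})$ and $\dot q(t_{k-1})$, so (17) follows.

For $j>k$, the $j$th bracket in (15) is then at most $3\rho-\eta\alpha/2<0$ along $q([0,t_k])$. Thus instances $k$ and $k'$ agree near this path, and Definition 2.2 proves the claim.

*Step 3: conclusion.* Suppose that $\int_0^T\|\ddot q\|\le\Gamma$ on instance $2K$. If $t_K<T$, equality holds in (16) at every $t_k$. Summing gives $2\le t_K/T+1<2$, which is impossible. So $t_K=T$, and (17) yields
$$\|q(T)-p^*\|\ge\sqrt K(\alpha-\rho)\ge\frac{7D}{8\sqrt2}>\frac D2 .$$
This contradicts the assumption that the protocol solves the task. Hence
$$T\int_0^T\|\ddot q\|>K^2\rho=\frac{\chi\sqrt K}{16\sqrt2}\,D\gtrsim\Phi D,$$
which is (14).

Put $F=TJ_1/k_1$. By (3) and (4), the left side of (14) is at most $F+(k_c/k_1)F^2$. If $F\ge\Phi D$, then (9) holds. Otherwise $k_cF\le k_1$, so this expression is at most $2F$, and (9) holds again.

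Finally, Theorem 3.4(b) follows from (9), since there $\Phi=m^{3/2}$ and $J_1\le UT$. $\square$

**Remark 3.5.** The path-length bound of [3] is $O(\sqrt{m\ln m})$ regardless of conditioning. Theorem 3.3 shows that fuel carries the additional factor $\min\{\ln\kappa,m\}$. Compared with the controller of [17], our protocol has nearly optimal fuel under the conditions of Theorem 3.3(b), but it asks more in other respects. Its rounds involve the whole network, it computes exact centroids, and its pursuit mode uses short, strong torque pulses. We have not counted computation or optimized the constants.

## 4. EXAMPLE

Take the five two-link arms of [17, Section 4], which have $m=2$ and satisfy Assumption 2.1(a). Give them the same cost $\frac h2\|q\|^2$, with unknown $h\in\{\omega,\theta\}$, and start them at rest at the same point of norm $D$.

Apply the controller of [17] with zero integrator states and any damping gain $k>0$. The coupling terms vanish, and each arm moves along a line according to
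$$\ddot x+k\dot x+hx=0,\qquad x(0)=D,\qquad\dot x(0)=0 .$$
Thus $\dot x^2+hx^2\le hD^2$ and $\dot x(t)=-h\int_0^te^{-k(t-s)}x(s)\,ds$.

For $h=\omega$, the speed is at most $D\min\{\sqrt\omega,\omega/k\}$. Halving therefore requires $T\ge\frac12\max\{\omega^{-1/2},k/\omega\}$.

For $h=\theta$, let $t^*=\frac12\min\{\theta^{-1/2},1/k\}\le T$. Then $x\ge7D/8$ on $[0,t^*]$, so $|\dot x(t^*)|\ge\theta t^*D/2$. By (4), the worst-case fuel of this controller satisfies
$$J_i\ge\frac{k_1\sqrt\kappa}8\,\frac DT$$
for every gain.

For the same arms, Theorem 3.3(a) gives $J_i\lesssim(k_2+k_cD)D/T$ for all admissible costs and all $\kappa$. The ratio of the two worst cases therefore grows at least like $\sqrt\kappa$.

## 5. CONCLUSIONS

For $\kappa\ge n^2m^3$, and constant inertia or small distances, the deterministic fuel complexity of optimal consensus is $\sqrt m\min\{\ln\kappa,m\}D/T$, up to the inertia bounds and a power of $\ln(3m)$. An event-triggered protocol attains it and converges exponentially without Zeno behavior. Under bounded torque, the time needed in the worst case over $\kappa$ has exponent $3/4$ in the number of degrees of freedom.

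We have not proved matching bounds for randomized protocols, for smaller $\kappa$, or for large motions with strong Coriolis forces. The optimal time under a torque bound for $\kappa<e^m$ is also not determined here.
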